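\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{E}}

\title{Unseen Points Suffice: A Short Proof of the Minimax Lower Bound\\ for Clean and Adversarial Self-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstruction-based self-supervised learning (SSL) uses unlabeled data to reduce the number of labels that a classifier needs. \citet{xing2022} gave a minimax lower bound that limits this gain, with and without conditional independence, in both clean and adversarial training. Their proof approximates several posterior distributions and expands the likelihood of a perturbed covariance matrix. This paper derives both of their rates from one construction, with a union bound as the only probability estimate. The result has explicit constants, holds for $\mathcal{L}_2$ and $\mathcal{L}_\infty$ attacks of every radius, and needs only as many labels as covariates. A second, independent argument gives the same rates for suitably scaled Gaussian covariates.
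\end{abstract}

\section{Introduction}

Reconstruction-based SSL first learns to predict one part of the input from another, which takes no labels, and then fits a classifier on the prediction. \citet{lee2020} proved that this can save labeled data, especially when the two parts are independent given the label.

How large the saving can be is a minimax question, and Theorem 1 of \citet{xing2022} gives a lower bound for it. Their proof treats conditional independence and three further regimes separately. It uses Gaussian approximations of posterior distributions, together with a lemma on cross-covariance estimation that expands the determinant and inverse of a perturbed block matrix. These steps bound the error in a parameter, which must then be carried over to the adversarial risk of an arbitrary classifier.

This paper replaces all of these steps by a classical observation: a learner must guess at a point about which its sample says nothing.

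\paragraph{Model Setup} Let $X_1\in\R^{d_1}$ be the input of the classifier, $Y\in\{\pm1\}$ the label, and $X_2\in\R^{d_2}$ a second view that is available only in training. The learner receives four independent i.i.d.\ samples from one distribution:
\begin{itemize}
\item With labels: $S_1$ holds $n_1$ copies of $(X_1,X_2,Y)$, and $S_2$ holds $n_2$ copies of $(X_1,Y)$.
\item Without labels: $S_3$ holds $n_3$ copies of $(X_1,X_2)$, and $S_4$ holds $n_4$ copies of $X_1$.
\end{itemize}
We count the observations that carry $Y$, that carry $X_2$, and that carry at least one of them by
\[
n=n_1+n_2,\qquad m=n_1+n_3,\qquad N=n_1+n_2+n_3 .
\]
Throughout, $\sigma(t)=1/(1+e^{-t})$, $\sgn(0)=1$, $\|\cdot\|$ is the Euclidean norm, and $e_j$ is the $j$th unit vector.

\begin{definition}
Conditional independence (CI) means that $X_1\perp X_2\mid Y$.
\end{definition}

\paragraph{Contributions}
First, we give an elementary proof of Theorem 1 of \citet{xing2022}. One family of distributions, with one integer to choose, yields both rates. The condition $(d_1+d_2)\log n_i=o(n_i^{1/3})$ for $i=1,2,3$ is relaxed to $d_1\le n_1+n_2$.

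Second, since that family is discrete, we show that the rates also hold for logistic labels on Gaussian covariates, the type of model used in the original proof. The first result does not depend on the second.

\section{Related Works}

The ideas we use come from three lines of work.

\paragraph{Self-Supervised Learning}
The two-view model is that of \citet{lee2020}. The four samples and the rates proved here are due to \citet{xing2022}, and we know of no other proof of their theorem. Fixing the law of the covariates so that unlabeled inputs carry no information is a standard device in semi-supervised learning \citep{bendavid2008,gopfert2019}.

\paragraph{Adversarial Training}
\citet{montasser2019} considered points whose entire attack sets can be labeled in every pattern. \citet{attias2022} showed that the number of such points governs the label complexity of realizable semi-supervised robust learning. Our main construction uses points of this kind. For Gaussian mixtures, \citet{bhagoji2019} found the optimal robust classifier, and \citet{dan2020} reduced robust regret to clean regret by translating the two classes toward each other. We borrow that reduction for our Gaussian result. \citet{zhang2026} obtain nonparametric adversarial rates measured against the clean Bayes risk, whereas our benchmark is the optimal adversarial risk.

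\paragraph{Minimax Lower Bound}
Our main proof adapts the classical lower bound for VC classes, which puts a small mass on each shattered point; see \citet{ehrenfeucht1989} and \citet[Chapter 14]{devroye1996}. We add a second level of mass to account for $X_2$, and observe that the construction meets the smoothness assumption of \citet{xing2022}. The Gaussian proof uses the hypercube method of \citet{assouad1983}; see \citet[Chapter 2]{tsybakov2009}. \citet{tifrea2023} prove semi-supervised lower bounds for Gaussian mixtures by Fano's method. In that model the law of $X_1$ reveals the decision boundary, so the rate depends on the number of unlabeled inputs.

\section{Minimax Lower Bound}\label{sec:lower}

Let $\mathcal{R}(x,\epsilon)$ be the closed $\mathcal{L}_2$ or $\mathcal{L}_\infty$ ball of radius $\epsilon\ge0$ around $x$. For a Borel function $f:\R^{d_1}\to\R$, define the risk, the optimal risk and the regret by
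\begin{gather*}
R(f,\epsilon)=P\big(\sgn f(z)\ne Y\text{ for some }z\in\mathcal{R}(X_1,\epsilon)\big),\\
R^*(\epsilon)=\inf_fR(f,\epsilon),\qquad \Reg(f)=R(f,\epsilon)-R^*(\epsilon).
\end{gather*}
Clean training is the case $\epsilon=0$. An estimator $\widehat f$ may use all of $S_1,\dots,S_4$ and may output any such function. We keep the assumption of \citet{xing2022}.

\begin{assumption}\label{ass}
For a known function $p$ and constants $L,r>0$, each distribution in $\mathcal{P}$ has a parameter $\beta\in\R^{d_1}$ such that:

(1) $P(Y=1\mid X_1=x)=p(x;\beta)$;

(2) the maps $b\mapsto R(2p(\cdot\,;b)-1,0)$ and $b\mapsto R(2p(\cdot\,;b)-1,\epsilon)$ are $L$-Lipschitz and twice differentiable on the Euclidean ball $B(\beta,r)$.
\end{assumption}

A family with one member can satisfy Assumption \ref{ass} and has minimax regret zero. The theorem is therefore a statement about the worst case that the assumption allows. As in the original proof, the hard distributions have a logistic $p$.

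\begin{theorem}\label{thm:main}
Fix either attack, any $\epsilon\ge0$ and any $L,r>0$. Let $\mathcal{P}$ be the family of all distributions satisfying Assumption \ref{ass} with $p(x;\beta)=\sigma(\beta^\top x)$. If $d_1\le n_1+n_2$, then for every $n_4$,
\begin{equation}\label{eq:noci}
\inf_{\widehat f}\sup_{\mathcal{P}}\E\,\Reg(\widehat f)\ \ge\ \frac1{54}\left(\frac{d_1}{n_1+n_2}\wedge\Big(\frac{d_2}{n_1+n_2}+\frac{d_1+d_2}{n_1+n_3}\Big)\right),
\end{equation}
even if the supremum is restricted to distributions that violate CI. On the subfamily $\mathcal{P}_{\rm CI}$ where CI holds,
\begin{equation}\label{eq:ci}
\inf_{\widehat f}\sup_{\mathcal{P}_{\rm CI}}\E\,\Reg(\widehat f)\ \ge\ \frac1{36}\left(\frac{d_1}{n_1+n_2}\wedge\frac{d_1}{n_1+n_3}\right).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. We hide one sign at each of $d_1$ points, placed too far apart for the attack to matter. Each point is so rare that, with probability at least $1/2$, no observation able to reveal its sign lands on it. There are $n$ such observations when only $Y$ reveals the sign, and $N$ when $X_2$ may reveal it too.

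\begin{example}[Rare points]\label{ex:rare}
Let $0\le k\le d_1\le n$. Put $N_j=n$ for $j\le k$ and $N_j=N$ for $j>k$, and set $a=1+3\epsilon d_1$ and $\lambda=1+2r$. For $\tau\in\{\pm1\}^{d_1}$, define $P_\tau$ as follows.
\begin{itemize}
\item $X_1=ae_j$ with probability $1/(2N_j)$ for $j=1,\dots,d_1$, and $X_1=0$ otherwise.
\item $P(Y=1\mid X_1=x)=\sigma(\lambda\tau^\top x)$.
\item Given $(X_1,Y)=(x,y)$, the view $X_2$ has law $Q(\cdot\mid x,y)$. Here $Q$ is any kernel, the same for all $\tau$, that does not depend on $y$ when $x\in\{ae_1,\dots,ae_k\}$.
\end{itemize}
\end{example}

\begin{proposition}\label{prop:rare}
Every $P_\tau$ belongs to $\mathcal{P}$, and every estimator satisfies
\[
\max_\tau\E_\tau\,\Reg(\widehat f)\ \ge\ \frac{\Lambda_k}{18},\qquad\text{where}\quad \Lambda_k=\frac kn+\frac{d_1-k}{N}.
\]
\end{proposition}

The choice $k=d_1\wedge d_2$ gives \eqref{eq:noci}, and $k=0$ gives \eqref{eq:ci}. The size of $S_4$ plays no role because all $P_\tau$ share the law of $X_1$.

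\begin{remark}
Assumption \ref{ass} does not force $X_2$ to be useful. If $X_2$ is pure noise, $k=d_1$ gives the supervised bound $d_1/(18n)$. The smaller rates of Theorem \ref{thm:main} matter because they persist when $X_2$ is useful, and Proposition \ref{prop:rare} covers this case. Under CI it allows $X_2$ to reveal $Y$ exactly. Without CI, for $d_2\ge2$, take $k=d_1\wedge(d_2-1)$. Let $X_2$ list the first $k$ coordinates of $X_1$ and the number $Y\cdot1\{X_1=ae_j\text{ for some }j>k\}$, padded with zeros. Then $\E[Y\mid X_1]$ is a linear function of the reconstruction $\E[X_2\mid X_1]$, so SSL has no approximation error. Still $\Lambda_k\ge\Lambda_{d_1\wedge d_2}/2$.
\end{remark}

\section{Additional Discussions}\label{sec:gauss}

In Example \ref{ex:rare}, the law of $X_1$ is discrete and depends on the sample sizes. Theorem \ref{thm:main} permits this, but one may ask whether the rates rely on it. We therefore also consider Gaussian covariates.

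\begin{example}[Gaussian covariates]\label{ex:gauss}
Let $X_1\sim N(0,s^2I_{d_1})$ with $s>0$ known, and let $P(Y=1\mid X_1=x)=\sigma(\beta^\top x/s)$, where $\beta$ is unknown and $1\le\|\beta\|\le2$. Consider two models for $X_2$.

(I) Given $(X_1,Y)$, it has law $Q_Y$ for an arbitrary known pair $Q_1,Q_{-1}$. Here CI holds.

(II) $X_2=M^\top X_1/s+Z$, where $Z\sim N(0,I_{d_2})$ is independent of $(X_1,Y)$. The unknown matrix $M\in\R^{d_1\times d_2}$ has all its $d_1\wedge d_2$ singular values in $[1,2]$, and $\beta$ lies in its column space.
\end{example}

Model (II) has the structure that \citet{xing2022} use without CI: the cross-covariance is well conditioned, and the clean Bayes rule is linear in $\E[X_2\mid X_1]$.

\begin{theorem}\label{thm:gauss}
Let $2\le d_1\le n$. Assume $s\ge10\epsilon$ for the $\mathcal{L}_2$ attack, or $s\ge10\epsilon\sqrt{d_1}$ for the $\mathcal{L}_\infty$ attack. With a positive absolute constant in place of $1/36$ and $1/54$, bound \eqref{eq:ci} holds over model (I), and for $d_2\ge2$ bound \eqref{eq:noci} holds over model (II).
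\end{theorem}

The proof is in Appendix \ref{app:gauss}. The same numbers $N_j$ appear there. They now set the side lengths of a box of parameters, in place of the masses of points.

\begin{remark}
The condition on $s$ is empty in clean training, and we do not claim that it is sharp. Some condition is needed to identify the robust optimum with the linear Bayes rule, as the original proof does for $s=1$. Indeed, if $\epsilon=s$, every rule $\sgn(b^\top x)$ with $b\ne0$ has risk at least $P(|N(0,1)|<1)>2/3$, while a constant rule has risk $1/2$.
\end{remark}

\section{Conclusion}

The lower bound of \citet{xing2022} comes down to a count. A sign that only labels can reveal costs order $1/(n_1+n_2)$, and a sign that the second view can also reveal costs order $1/(n_1+n_2+n_3)$. The same count applies to Gaussian covariates. We leave open the rate for standard Gaussian covariates under an $\mathcal{L}_\infty$ attack of radius much larger than $d_1^{-1/2}$.

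\newpage
\appendix

\noindent The appendix has two sections:
\begin{itemize}
\item Section \ref{app:main}: the complete proof of the main theorem.
\item Section \ref{app:gauss}: the proof for Gaussian covariates.
\end{itemize}

\section{Proofs for Section \ref{sec:lower}}\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:rare}]
Under either attack, a linear function $b^\top x$ changes by at most $\epsilon\|b\|_1$.

\textbf{Part 1: the assumption.} Condition (1) holds with $\beta=\lambda\tau$. If $b\in B(\beta,r)$, then $\lambda/2\le\tau_jb_j\le3\lambda/2$ for all $j$. Hence
\[
\tau_j\,b^\top z\ \ge\ \lambda(a-3\epsilon d_1)/2\ >\ 0\qquad\text{for all }z\in\mathcal{R}(ae_j,\epsilon).
\]
So the rule $\sgn(2p(z;b)-1)=\sgn(b^\top z)$ predicts $\tau_j$ at $ae_j$, with or without attack. At the origin its error probability is $1/2$ for radius zero and $1$ for any positive radius, whatever $b$ is. Both maps in condition (2) are therefore constant on $B(\beta,r)$.

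\textbf{Part 2: the attack.} The function $f^*(z)=\tau^\top z+a/2$ has sign $\tau_j$ at $ae_j$. Since $Y$ is a fair coin at the origin, $f^*$ is a clean Bayes rule. On the support of $X_1$ we have $|f^*|\ge a/2>\epsilon d_1$, so no attack changes its sign. Thus $R^*(\epsilon)\le R(f^*,\epsilon)=R(f^*,0)$. As $R(f,\epsilon)\ge R(f,0)$ for every $f$,
\begin{equation}\label{eq:count}
\Reg(f)\ \ge\ R(f,0)-R(f^*,0)\ =\ \big(2\sigma(\lambda a)-1\big)\sum_{j=1}^{d_1}\frac{1\{\sgn f(ae_j)\ne\tau_j\}}{2N_j},
\end{equation}
and $2\sigma(\lambda a)-1\ge2\sigma(1)-1>4/9$.

\textbf{Part 3: unseen points.} Draw $\tau$ uniformly. The observed values of $X_1$ are independent of $\tau$. Let $U_j$ be the event that $X_1=ae_j$ never occurs in $S_1,S_2$ (for $j\le k$) or in $S_1,S_2,S_3$ (for $j>k$). This concerns $N_j$ observations, so $P(U_j)\ge1-N_j/(2N_j)=1/2$ by the union bound.

Condition on all observed values of $X_1$, and suppose that $U_j$ holds. The law of an observation with $X_1\ne ae_j$ does not involve $\tau_j$. An observation with $X_1=ae_j$ either lies in $S_4$, or lies in $S_3$ with $j\le k$. In the latter case its $X_2$ has a fixed law, by the condition on $Q$. So $\tau_j$ is still a fair coin given the data, and $\sgn\widehat f(ae_j)$ differs from it with probability $1/2$. Each indicator in \eqref{eq:count} thus has mean at least $1/4$, and
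\[
\max_\tau\E_\tau\,\Reg(\widehat f)\ \ge\ \frac49\sum_{j=1}^{d_1}\frac1{8N_j}\ =\ \frac{\Lambda_k}{18}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Z\sim N(0,I_{d_2})$ be independent of $(X_1,Y)$. For \eqref{eq:ci}, take $k=0$ and $X_2=Y\mu_2+Z$ with any fixed $\mu_2\in\R^{d_2}$. Then CI holds. For \eqref{eq:noci}, take $k=d_1\wedge d_2$, and let $X_2-Z$ be the first $k$ coordinates of $X_1$, padded with zeros. Then CI fails, since $X_1$ takes both values $0$ and $ae_1$ given either label. By Proposition \ref{prop:rare}, it remains to check that
\begin{equation}\label{eq:rates}
\frac{d_1}n\wedge\frac{d_1}m\le2\Lambda_0,\qquad
\frac{d_1}n\wedge\Big(\frac{d_2}n+\frac{d_1+d_2}m\Big)\le3\Lambda_{d_1\wedge d_2}.
\end{equation}
The first inequality follows from $N\le2\max(n,m)$. If $d_2\ge d_1$ or $m\le n$, then $d_1/n\le2\Lambda_{d_1\wedge d_2}$, which gives the second. Otherwise,
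\[
\frac{d_2}n+\frac{2d_2}m+\frac{d_1-d_2}m\ \le\ \frac{3d_2}n+\frac{2(d_1-d_2)}N\ \le\ 3\Lambda_{d_2}.\qedhere
\]
\end{proof}

\section{Proof for Section \ref{sec:gauss}}\label{app:gauss}

We write $\gtrsim$ for an inequality up to a positive absolute constant, and $\varphi$ for the standard Gaussian density in any dimension. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ between total variation distance and Kullback--Leibler divergence \citep[Lemma 2.5]{tsybakov2009}.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Divide $X_1$ and $\epsilon$ by $s$, so that $s=1$. Put $\kappa=\epsilon$ for the $\mathcal{L}_2$ attack and $\kappa=\epsilon\sqrt{d_1}$ for the $\mathcal{L}_\infty$ attack. Then $\kappa\le1/10$.

Let $q=\lfloor d_1/2\rfloor$. Take $k=0$ in model (I) and $k=q\wedge(d_2-1)$ in model (II), and define $N_j$ as in Example \ref{ex:rare}. The vectors $u=(1,\dots,1)^\top/\sqrt{d_1}$ and $u_j=(e_{2j-1}-e_{2j})/\sqrt2$, $j\le q$, are orthonormal. For $\tau\in\{\pm1\}^q$, set
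\[
w_\tau=\sum_{j\le q}\frac{\tau_ju_j}{2\sqrt{N_j}},\qquad \beta_\tau=u+w_\tau .
\]
All $w_\tau$ have the same length, and $\|w_\tau\|^2\le q/(4n)\le1/8$. Hence $1\le\|\beta_\tau\|\le1.1$. Every entry of $\beta_\tau$ is at least $1/(2\sqrt{d_1})$.

For model (II), extend these vectors to an orthonormal basis $u,u_1,\dots,u_{d_1-1}$, and put $u_j=0$ for $j\ge d_1$. Let $M_\tau$ have the columns
\[
u+\sum_{k<j\le q}\frac{\tau_ju_j}{2\sqrt N},\quad u_1,\quad\dots,\quad u_{d_2-1}.
\]
The sum is empty unless $k=d_2-1$, so the columns are orthogonal. The $d_1\wedge d_2$ nonzero ones have lengths in $[1,2]$, and their span contains $\beta_\tau$. So $(\beta_\tau,M_\tau)$ belongs to model (II). In either model, write $\Reg_\tau$ for the regret under $\beta_\tau$.

\textbf{Part 1: replacing the attack by a translation.} Fix $\tau$ and write $\beta=\beta_\tau$. Let $v=\kappa\beta/\|\beta\|$ for $\mathcal{L}_2$ and $v=\kappa u$ for $\mathcal{L}_\infty$. Then $X_1-Yv\in\mathcal{R}(X_1,\epsilon)$, and $\alpha=\beta^\top v$ lies in $[0,0.11]$. The pair $(X_1-Yv,Y)$ has density $g_y(x)=\varphi(x+yv)\,\sigma(\alpha+y\beta^\top x)$, with log-odds
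\[
G(x)=\log\frac{g_1(x)}{g_{-1}(x)}=h(\beta^\top x)-2v^\top x,\qquad h(t)=\log\frac{\sigma(\alpha+t)}{\sigma(\alpha-t)}.
\]
The function $h$ is odd. Its derivative $\sigma(-t-\alpha)+\sigma(t-\alpha)$ lies in $[e^{-\alpha},1]\subset[4/5,1]$, because $e^{-\alpha}\sigma(t)\le\sigma(t-\alpha)\le\sigma(t)$.

Decompose $x=tu+z$ with $z\perp u$, and define
\[
f_\tau(x)=\psi(t)+w_\tau^\top z,\qquad
\psi(t)=\begin{cases}t&\text{for }\mathcal{L}_2,\\ t-h^{-1}(2\kappa t)&\text{for }\mathcal{L}_\infty.\end{cases}
\]
Here $\psi(0)=0$ and $3/4\le\psi'\le1$. Also $\psi$ does not depend on $\tau$, since $\alpha=\kappa$ for $\mathcal{L}_\infty$. We claim that $G$ is $f_\tau$ times a factor of at least $3/5$, and that $x-yv$ minimizes $yf_\tau$ over $\mathcal{R}(x,\epsilon)$.
\begin{itemize}
\item For $\mathcal{L}_2$, we have $f_\tau(x)=\beta^\top x$ and $G=h(f_\tau)-2\kappa f_\tau/\|\beta\|$. Both claims follow.
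\item For $\mathcal{L}_\infty$, we have $f_\tau(x)=\beta^\top x-h^{-1}(2\kappa t)$ and $G(x)=h(\beta^\top x)-2\kappa t$. The mean value theorem gives the first claim. The second holds because $v=(\epsilon,\dots,\epsilon)^\top$ and each partial derivative of $f_\tau$ is at least $(1/2-1/4)/\sqrt{d_1}>0$.
\end{itemize}
Thus $f_\tau$ is a Bayes rule for the translated pair, and its clean risk on that pair equals $R(f_\tau,\epsilon)$. For any $f$, the clean risk on that pair is at most $R(f,\epsilon)$. Therefore
\begin{equation}\label{eq:shift}
\Reg_\tau(f)\ \ge\ R(f,\epsilon)-R(f_\tau,\epsilon)\ \ge\ \int|g_1-g_{-1}|\,1\{\sgn f\ne\sgn f_\tau\}\,dx .
\end{equation}
If $|t|\le2$ and $|w_\tau^\top z|\le1$, then $|\beta^\top x|\le3$ and $|v^\top x|\le0.3$, so $g_{\pm1}(x)\gtrsim\varphi(z)$. At such points,
\begin{equation}\label{eq:margin}
|g_1-g_{-1}|\ \ge\ (g_1\wedge g_{-1})\,|G|\ \gtrsim\ \varphi(z)\,|f_\tau(x)| .
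\end{equation}

\textbf{Part 2: no classifier is good for two parameters.} Fix $\tau,\tau'$, and put $A=w_\tau^\top z$ and $A'=w_{\tau'}^\top z$. Suppose that $|A|,|A'|\le1$ and that $\xi=-\psi(t)$ lies strictly between $A$ and $A'$. Then $|t|\le4/3$. Moreover, $f_\tau=A-\xi$ and $f_{\tau'}=A'-\xi$ have opposite signs, so $f$ disagrees with one of them. The integral of $|A-\xi|\wedge|A'-\xi|$ over this range of $\xi$ is $(A-A')^2/4$, and $|dt/d\xi|\ge1$. By \eqref{eq:shift} and \eqref{eq:margin}, with $z$ standard Gaussian on $u^\perp$,
\begin{equation}\label{eq:sep}
\Reg_\tau(f)+\Reg_{\tau'}(f)\ \gtrsim\ \E\big[(A-A')^2\,1\{|A|,|A'|\le1\}\big]\ \gtrsim\ \|w_\tau-w_{\tau'}\|^2 .
\end{equation}
For the last step, $A+A'$ and $A-A'$ are centered Gaussians with variances at most $1/2$. They are independent because $\|w_\tau\|=\|w_{\tau'}\|$. It suffices to restrict the expectation to the event $\{|A+A'|\le1,\ |A-A'|\le\|w_\tau-w_{\tau'}\|\}$.

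\textbf{Part 3: testing each sign.} Given an estimator $\widehat f$, let $\widehat\tau$ minimize $\tau'\mapsto\Reg_{\tau'}(\widehat f)$. By \eqref{eq:sep},
\begin{equation}\label{eq:hamming}
2\Reg_\tau(\widehat f)\ \ge\ \Reg_\tau(\widehat f)+\Reg_{\widehat\tau}(\widehat f)\ \gtrsim\ \sum_{j\le q}\frac{1\{\widehat\tau_j\ne\tau_j\}}{N_j}.
\end{equation}
Flipping $\tau_j$ leaves the law of $X_1$ unchanged and moves $\beta_\tau$ by a vector of squared length $1/N_j$. Two Bernoulli laws with log-odds $\theta,\theta'$ have divergence at most $(\theta-\theta')^2/8$, since $\log(1+e^\theta)$ has second derivative at most $1/4$. So each label adds at most $1/(8N_j)$ to the divergence between the two laws of the data.

In model (I), reveal the labels of $S_3$, which can only increase the divergence. Then $X_2$ adds nothing, and the total is at most $N/(8N)=1/8$. In model (II), $Y$ and $X_2$ are independent given $X_1$. The labels add at most $n/(8N_j)\le1/8$. The views $X_2$ add $0$ if $j\le k$, and $m/(2N)\le1/2$ if $j>k$.

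In every case, Pinsker's inequality gives $\mathrm{TV}\le\sqrt{5/16}<3/5$. The error probabilities of $\widehat\tau_j$ under the two laws sum to at least $1-\mathrm{TV}$. Hence $P(\widehat\tau_j\ne\tau_j)\ge1/5$ for uniform $\tau$, and \eqref{eq:hamming} yields
\[
\max_\tau\E_\tau\,\Reg_\tau(\widehat f)\ \gtrsim\ \sum_{j\le q}\frac1{N_j}\ =\ k\Big(\frac1n-\frac1N\Big)+\frac qN .
\]
We have $q\ge d_1/3$, and in model (II) also $k\ge(d_1\wedge d_2)/3$. The right side is thus at least $\Lambda_0/3$ in model (I) and $\Lambda_{d_1\wedge d_2}/3$ in model (II). Now apply \eqref{eq:rates}.
\end{proof}

\begin{remark}
These Gaussian distributions also satisfy Assumption \ref{ass}, for some $L,r$ that do not depend on the sample sizes. With $s=1$, the risk of $\sgn(b^\top x)$ is the mass of $\{x:b^\top x\le\epsilon\|b\|_*\}$ under the density $2\varphi(x)\sigma(\beta^\top x)$ of $YX_1$, where $\|\cdot\|_*$ is dual to the attack norm. This mass is smooth in $(b,\beta)$ while all entries of $b$ are positive. All $\beta_\tau$ lie in a compact subset of the open positive orthant that depends only on $d_1$.
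\end{remark}

\end{document}
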